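# On the limits of tree-structured thresholding when the noise is dependent across scales

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hard tree rule keeps the large empirical wavelet coefficients together with their ancestors. We study how far it can be improved when the noise may be dependent. Suppose that a joint sub-Gaussian bound is available only for sets of coefficients with at most $k$ points on any branch of the tree, $1\le k\le\infty$. We construct a tree rule of order $k$ and prove a matching lower bound against all estimators. Up to an absolute constant and a parametric term, this rule is minimax simultaneously over all classes that are stable under localization, sign changes and tree automorphisms. If only the marginals of the noise are controlled, the hard tree maxisets are already the limit, for localization-stable classes with some Besov regularity and estimators that converge polynomially faster at zero. Finally, on the solid hull of a hard tree ball, the hard tree rate is attainable if and only if $k$ is at least of order $\log(1/\epsilon)$. This last result persists when the sets above carry exactly independent Gaussian noise.

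**AMS 2000 subject classifications:** 62G05, 62C20.
**Keywords and phrases:** dependent noise, limited independence, lower bound, maxiset, minimax risk, tree structure.

## 1. Introduction

An estimator of a function can be judged by its largest risk over a given class, or by its maxiset, the set of functions at which it reaches a given rate (Kerkyacharian and Picard [15]). A maxiset computation ranks the procedures under study. To know whether some other procedure could do better, one also needs a lower bound.

In the white noise model, Autin [1] computed the maxiset of the hard tree rule and showed that it contains that of hard thresholding. Autin, Freyermuth and von Sachs [2] proved that this rule is the best in the family of vertical block thresholding rules. Outside that family, large maxisets can be obtained by combining rules [3] or by model selection [4], of which tree pruning (Donoho [12]) is an example.

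These procedures make different demands on the noise. The hard tree rule compares single coefficients with a threshold, and needs only marginal tail bounds. Pruning adds squared coefficients along branches, and its risk can be infinite when the errors are correlated along one branch. Dependence between nested coefficients is a natural concern: even for a non-Gaussian noise with independent increments, Haar coefficients are in general independent only when their supports are disjoint.

Our aim is to determine what the tree structure can deliver for each amount of control on the noise. There are three results.

Firstly, assume a joint tail bound on the sets having at most $k$ points on each branch. Theorem 4.2 gives the minimax risk, up to absolute constants and an additive $\epsilon^2$, of *every* class that is local and symmetric in the sense of Section 2. One explicit rule attains it on all these classes. They need not be convex or solid, which is essential for a comparison with the hard tree maxiset. The main step is a moment inequality for random automorphisms of the tree (Proposition 4.2).

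Secondly, assume only marginal bounds. Theorem 5.1 shows that, on local classes bounded in a Besov space, no estimator that is polynomially faster at zero reaches the hard tree rate beyond the hard tree maxisets.

Thirdly, on the solid hull of a hard tree ball with smoothness $s$, Theorem 6.1 gives the minimax rate
$$\Big[\epsilon^2\log(1/\epsilon)\Big(1+\frac{\log(1/\epsilon)}{k}\Big)\Big]^{\frac{2s}{1+2s}},$$
uniformly in $k$. Here the lower bound uses a known noise law under which every set with at most $k$ points per branch is i.i.d. standard Gaussian.

Thresholding under correlated Gaussian noise was studied by Johnstone and Silverman [14], and sharp sparse rates under equicorrelation were found by Kotekal and Gao [16]. Cai [7] showed that adaptation without logarithmic loss requires pooling logarithmically many coefficients. His restriction is on the estimator, whereas ours is on the noise.

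Several ideas are borrowed. Bounding the risk by a modulus of continuity for a norm in which the noise is small comes from Donoho [11] and Donoho, Johnstone, Kerkyacharian and Picard [13], who treat solid classes and the supremum norm. Hiding a random signal in the noise law is a standard device in robust estimation (see Comminges et al. [9]). Theorem 5.1 uses a two-point argument of the type of Lepski [17] and Brown and Low [6]. Theorem 6.1 uses the Gilbert–Varshamov construction of $k$-wise independent variables. Benjamini, Gurel-Gurevich and Peled [5] use such codes for related Boolean questions, and also study open paths in trees.

Section 2 presents the model and Section 3 the procedures. Sections 4 and 5 contain the minimax and maxiset results. Section 6 compares the different orders, and Section 7 concludes. Proofs are in the Appendix.

## 2. Model and definitions

### 2.1. Model

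Let $V$ be the infinite binary tree with root $o$. We write $|v|$ for the level of $v$, $v0$ and $v1$ for its children, and $V_v$ for the set formed by $v$ and its descendants.

We consider orthonormal wavelets indexed by $V$, such as the Haar or periodized wavelets. A function $f$ is identified with its sequence of coefficients $(f_v)\in\ell_2(V)$. The scaling coefficient, which adds a term of order $\epsilon^2$ to the risk, is left out. The $\ell_2$ norm is $\|\cdot\|$, and $x_S$ is the sequence equal to $x$ on $S$ and to zero elsewhere.

We observe
$$y_v=f_v+\epsilon Z_v,\qquad v\in V,$$
where $\epsilon$ is known and $Z$ has law $\nu$. The risk is $\mathcal R_\nu(\hat f,f)=\mathbb E\|\hat f-f\|^2$.

### 2.2. Definitions

For a finite $S\subset V$, let $T(S)$ consist of the points of $S$ and all their ancestors, and put $T_u(S)=T(S)\cap V_u$. The *height* $\operatorname{ht}(S)$ is the largest number of points of $S$ on one branch. An *antichain* is a set, possibly infinite, with at most one point on each branch.

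For $1\le k\le\infty$, let $\mathcal S_k$ be the family of finite sets of height at most $k$. We add an order $k=*$, for which $\mathcal S_*$ is the family of sets with at most one element.

**Definition 2.1.** *The class $\mathcal G_k$ consists of the noise laws such that*
$$\mathbb E\exp\big(\|Z_S\|^2/4\big)\le 3^{|S|}\qquad\text{for all }S\in\mathcal S_k. \tag{2.1}$$
*The subclass $\mathcal I_k$ consists of the laws under which $(Z_v)_{v\in S}$ is i.i.d. $\mathcal N(0,1)$ for every $S\in\mathcal S_k$. We put $\mathcal R_k=\sup_{\nu\in\mathcal G_k}\mathcal R_\nu$.*

Gaussian white noise belongs to all these classes. In the Haar case, $\mathcal I_1$ asks that the coefficients of the noise on disjoint intervals be independent and standard Gaussian.

**Definition 2.2.** *A localization of $f$ is a sequence $\sum_{u\in A}t_uf_{V_u}$, where $A$ is an antichain and $0\le t_u\le1$. The set of localizations of $f$ is $\operatorname{Loc}(f)$. A nonempty class $\mathcal F\subset\ell_2(V)$ is*

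- *local if it contains all localizations of its elements;*
- *symmetric if it is invariant under automorphisms of $V$ and sign changes of coordinates;*
- *solid if $f\in\mathcal F$ and $|g_v|\le|f_v|$ for all $v$ imply $g\in\mathcal F$.*

In the Haar case, to localize is to restrict $f$ to disjoint dyadic intervals, subtract its mean on each, and attenuate each piece. A localization of a localization is again one. Every solid class is local, and the usual sequence balls of Besov and weak Besov spaces are solid and symmetric.

**Definition 2.3.** *For every order $k$, put*
$$\|x\|_{(k)}^2=\sup_{\emptyset\ne S\in\mathcal S_k}\frac{\|x_S\|^2}{|T(S)|},\qquad 
\Omega_k(f,\epsilon)=\sup\big\{\|g\|^2:\ g\in\operatorname{Loc}(f),\ \|g\|_{(k)}\le\epsilon\big\},$$
*and $\Omega_k(\mathcal F,\epsilon)=\sup_{f\in\mathcal F}\Omega_k(f,\epsilon)$.*

Note that $\Omega_*\ge\Omega_1\ge\Omega_2\ge\dots\ge\Omega_\infty$.

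## 3. Construction of the procedures

### 3.1. Definition of the tree rule of order $k$

Put $\kappa=36\epsilon^2$. A nonempty set $S\in\mathcal S_k$ is *significant* if
$$\|y_{S\cap V_u}\|^2>\kappa\,|T_u(S)|\qquad\text{for every }u\in T(S). \tag{3.1}$$
The tree rule of order $k$ keeps all significant sets and their ancestors:
$$\hat f_k=y_{\hat T},\qquad \hat T=\bigcup_{S\text{ significant}}T(S).$$

### 3.2. Algorithm

Let $1\le k<\infty$, and replace the data at levels $\ge J$ by zero. Then $\hat T$ can be computed in $O(k2^J)$ operations.

*Upward pass.* Put $e_v^i=0$ if $i=0$ or $|v|=J$. For $1\le i\le k$, compute
$$e_v^i=\Big(\max\{e_{v0}^i+e_{v1}^i,\ y_v^2+e_{v0}^{i-1}+e_{v1}^{i-1}\}-\kappa\Big)_+.$$

*Downward pass.* Put $d_o^i=0$ for $i\le k$, and $d_v^{k+1}=\infty$ for all $v$. If $w$ has parent $v$ and sibling $w'$, compute
$$d_w^i=\Big(\min\{d_v^i,\ d_v^{i+1}-y_v^2\}+\kappa-e_{w'}^i\Big)_+.$$

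*Return* $\hat T=\{w:\ e_w^i>d_w^i\text{ for some }1\le i\le k\}$.

Indeed, $e_w^i$ is the largest score $\|y_S\|^2-\kappa|T_w(S)|$ of a set $S\subset V_w$ of height at most $i$, and a minimal maximizer satisfies (3.1) inside $V_w$. Consider any nonempty $S\subset V_w$ satisfying (3.1) inside $V_w$. By induction from the root, it is the trace of a significant set exactly when its score exceeds $d_w^i$ for some $\operatorname{ht}(S)\le i\le k$.

### 3.3. Connection with the hard tree rule and with pruning

A singleton $\{v\}$ is significant when $|y_v|>6\epsilon\sqrt{|v|+1}$. Thus $\hat f_*$ is the hard tree rule with level-dependent thresholds of the kind used by Delyon and Juditsky [10].

At the other end, $\hat f_\infty$ is pruning. On a finite tree, $\hat T$ is the smallest maximizer of $\|y_T\|^2-\kappa|T|$ among sets closed under taking ancestors.

The order has to match the noise. Suppose that $Z_v$ equals one standard Gaussian variable $\xi$ along an infinite branch, and is an independent white noise elsewhere. This law belongs to $\mathcal I_1$. At $f=0$, the rule $\hat f_\infty$ keeps the whole branch when $|\xi|>6$, so its risk is infinite.

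## 4. Minimax result

We begin with an oracle inequality.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, for every $k\in\{*,1,2,\dots,\infty\}$, every $\epsilon>0$ and every $f\in\ell_2(V)$,*
$$\mathcal R_k(\hat f_k,f)\le C_0\big(\Omega_k(f,\epsilon)+\epsilon^2\big).$$

Setting some noise coordinates to zero preserves (2.1). The theorem therefore also covers the truncated rule of Section 3.2, with $f$ replaced by its truncation and the energy of the discarded levels added.

Our main result states that no estimator can improve on this bound over a local and symmetric class.

**Theorem 4.2.** *Let $1\le k\le\infty$ and $\epsilon>0$. For every local and symmetric class $\mathcal F$,*
$$\frac{\Omega_k(\mathcal F,\epsilon)}{400}\ \le\ \sup_{\nu\in\mathcal G_k}\inf_{\hat f}\sup_{f\in\mathcal F}\mathcal R_\nu(\hat f,f)\ \le\ \sup_{f\in\mathcal F}\mathcal R_k(\hat f_k,f)\ \le\ C_0\big(\Omega_k(\mathcal F,\epsilon)+\epsilon^2\big).$$
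*The first inequality remains true if $\nu$ is also required to have uncorrelated $\mathcal N(0,1)$ coordinates.*

The competing estimator may depend on both $\mathcal F$ and $\nu$, while $\hat f_k$ depends on neither.

**Remark 4.1.** If $\mathcal F$ contains some $f$ with $\|f\|\ge\epsilon$, the localization $\epsilon f/\|f\|$ gives $\Omega_k(\mathcal F,\epsilon)\ge\epsilon^2$. The additive term can then be absorbed in the constant.

The two theorems rest on the following propositions. The first controls the variance of the rule without assuming solidity.

**Proposition 4.1.** *Let $T$ be finite and closed under taking ancestors. If $\|f_{V_u}\|^2\ge\epsilon^2|T\cap V_u|$ for all $u\in T$, then $\epsilon^2|T|\le4\,\Omega_\infty(f,\epsilon)$.*

The second shows that every sequence with small $\|\cdot\|_{(k)}$ norm, once placed at random in the tree, has the tails allowed for the noise. A uniform random automorphism exchanges the two subtrees of each vertex independently with probability $1/2$.

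**Proposition 4.2.** *Let $1\le k\le\infty$, and let $x\in\ell_2(V)$ satisfy $\|x\|_{(k)}\le1$. If $\sigma$ is a uniform random automorphism of $V$, then*
$$\mathbb E\exp\big(\|x_{\sigma(S)}\|^2/25\big)\le(3/2)^{|S|}\qquad\text{for all }S\in\mathcal S_k.$$

## 5. Maxiset result

From now on $s>0$ is fixed, $0<\epsilon<1/2$, and
$$r=\frac2{1+2s},\qquad L=\log(1/\epsilon),\qquad \rho_\epsilon=(\epsilon^2L)^{\frac{2s}{1+2s}}=(\epsilon\sqrt L)^{2-r}.$$
As in [4], we compare balls: a rate is attained on a class when it holds with one constant over that class.

### 5.1. The hard tree maxiset under marginal bounds

For $\eta\ge1$ and $\lambda>0$, let $j_\lambda=\min\{j\ge0:2^j\ge\lambda^{-2\eta}\}$ and
$$T^\lambda(f)=T\big(\{v:\ |v|<j_\lambda,\ |f_v|>\lambda/2\}\big).$$
Such trees also underlie the tree approximation of Cohen, Dahmen, Daubechies and DeVore [8].

**Definition 5.1.** *The hard tree ball of radius $R$ is*
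$$\mathcal M_\eta(R)=\Big\{f:\ \sum_{v\notin T^\lambda(f)}f_v^2\le R^2\lambda^{2-r}\ \text{ for all }\lambda>0\Big\}.$$

Separating the levels below $j_\lambda$ from the others shows that $\mathcal M_\eta=\bigcup_R\mathcal M_\eta(R)$ is the set $\mathcal B^{s/(\eta(1+2s))}_{2,\infty}\cap W^T_{r,\eta}$. This is the hard tree maxiset found in [1, Theorem 5.2].

**Proposition 5.1.** *Let $f\in\mathcal M_\eta(R)$. There are constants $C_r$ and $C=C(s,\eta,R)$ such that, for all $\lambda>0$ and $0<\epsilon<1/2$,*
$$|T^\lambda(f)|\le C_rR^2j_\lambda\lambda^{-r},\qquad \Omega_*(f,\epsilon)\le C\rho_\epsilon.$$

By Theorem 4.1, each rule $\hat f_k$ attains the rate $\rho_\epsilon$ under $\mathcal G_k$ on every hard tree ball, and has risk at most $C_0\epsilon^2$ at zero. In particular the single rule $\hat f_*$ serves all values of $\eta$, under any dependence. The next theorem is the converse.

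**Theorem 5.1.** *Let $\mathcal F$ be a local class that is bounded in $\mathcal B^\alpha_{2,\infty}$ for some $\alpha>0$, that is,*
$$\sup_{f\in\mathcal F}\ \sup_{J\ge0}\ 2^{2\alpha J}\sum_{|v|\ge J}f_v^2<\infty.$$
*Suppose that an estimator $\hat f$ and constants $C,\delta>0$ satisfy*
$$\sup_{f\in\mathcal F}\mathcal R_\nu(\hat f,f)\le C\rho_\epsilon,\qquad \mathcal R_\nu(\hat f,0)\le C\epsilon^\delta\rho_\epsilon$$
*for all $0<\epsilon<1/2$ and all centered jointly Gaussian laws $\nu$ with unit variances. Then, for every $\eta\ge1$ with $\eta>s/(\alpha(1+2s))$, the class $\mathcal F$ lies in some ball $\mathcal M_\eta(R)$.*

The condition at zero is a minimal form of adaptivity. It holds as soon as $\hat f$ attains, at the zero function, the rate of some smoothness larger than $s$.

### 5.2. The ideal class of order $k$

Here $k$ may depend on $\epsilon$.

**Definition 5.2.** *Put*
$$\mathcal W_k(R)=\{f:\ \Omega_k(f,\epsilon)\le R^2\rho_\epsilon\text{ for all }0<\epsilon<1/2\},\qquad \mathcal W_k=\bigcup_R\mathcal W_k(R).$$

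These balls are local and symmetric. Theorem 4.2 and the bound $\epsilon^2=O(\rho_\epsilon)$ give at once the following result.

**Theorem 5.2.** *Let $1\le k\le\infty$, and let $\mathcal F$ be local and symmetric. For the risk $\mathcal R_k$, the following are equivalent:*

1. *some estimator attains the rate $\rho_\epsilon$ on $\mathcal F$;*
2. *$\hat f_k$ attains the rate $\rho_\epsilon$ on $\mathcal F$;*
3. *$\mathcal F\subset\mathcal W_k(R)$ for some $R$.*

## 6. On the performances of the different orders

### 6.1. Embeddings of the spaces

Let $W_r$ be the weak Besov space, defined by $\sup_{\lambda>0}\lambda^{r-2}\sum_vf_v^2\mathbf 1\{|f_v|\le\lambda\}<\infty$. The maxiset of hard thresholding is $\mathcal B^{s/(\eta(1+2s))}_{2,\infty}\cap W_r$ (see [15]).

**Proposition 6.1.** *For every $\eta\ge1$ and every fixed integer $k\ge1$,*
$$\mathcal B^{s/(\eta(1+2s))}_{2,\infty}\cap W_r\ \subsetneq\ \mathcal M_\eta\ \subset\ \bigcup_{\eta'\ge1}\mathcal M_{\eta'}\ \subsetneq\ \mathcal W_1=\mathcal W_k.$$

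Thus a joint bound on antichains is enough to go beyond all the hard tree maxisets, and a bound on finitely many points per branch adds nothing more. The strictness of the first inclusion was asked in [1, Section 6.1]. It is a by-product of the construction used for the next theorem, and we claim no priority for it.

### 6.2. On the role of the parameter $k$

Let $\mathcal H_\eta(R)$ be the solid hull of $\mathcal M_\eta(R)$. It consists of the sequences obtained by shrinking coefficients of an element of the hard tree ball. Shrinking can erase a large coefficient that revealed the position of many smaller ones, which must then be found by pooling along the branch.

**Theorem 6.1.** *Fix $s>0$, $\eta\ge1$ and $R>0$. There are $c,C,\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$ and all $1\le k\le\infty$,*
$$c\,\rho_\epsilon\Big(1+\frac Lk\Big)^{\frac{2s}{1+2s}}\le\sup_{\nu\in\mathcal I_k}\inf_{\hat f}\sup_{f\in\mathcal H_\eta(R)}\mathcal R_\nu(\hat f,f)\le\sup_{f\in\mathcal H_\eta(R)}\mathcal R_k(\hat f_k,f)\le C\rho_\epsilon\Big(1+\frac Lk\Big)^{\frac{2s}{1+2s}}.$$

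On $\mathcal M_\eta(R)$, the rate $\rho_\epsilon$ requires no independence. On the solid hull it is attainable if and only if $L/k$ stays bounded. So for fixed $k$, no estimator attains that rate on any solid class containing a hard tree ball, uniformly over $\mathcal I_k$.

The lower bound uses the following construction. Let $\gamma_a$ be the law of $\ell$ independent $\mathcal N(a,1)$ variables.

**Proposition 6.2.** *Let $1\le k\le\ell$ be integers and $a=\sqrt{\ell/k}$. There are a law $\mu_0$ on $\mathbb R^\ell$, with $k$-wise independent $\mathcal N(0,1)$ coordinates, and a Borel set $G$ such that*
$$\gamma_a(G)\ge1/2,\qquad \mu_0\ge e^{-6\ell}\,\gamma_a(\cdot\cap G).$$

## 7. Conclusion

What can be gained from the tree depends on the number of coefficients that may be pooled along a branch. Under marginal bounds alone, the hard tree maxisets are optimal in the sense of Theorem 5.1. Under joint bounds of order $k$, the rule $\hat f_k$ is optimal on all local and symmetric classes.

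Two restrictions should be kept in mind. The lower bounds concern uniform risks under a least favourable noise law, and not the i.i.d. model, except for $k=\infty$ in Theorem 6.1. Also, the general lower bound is proved for $\mathcal G_k$. For the smaller family $\mathcal I_k$, we have proved a matching bound only on the classes $\mathcal H_\eta(R)$.

## 8. Appendix

The letter $C$ denotes constants that may change at each occurrence, and $\varphi$ is the standard Gaussian density.

### 8.1. Proofs of Propositions

*Proof of Proposition 4.1.* By scaling take $\epsilon=1$. Assume $T\neq\emptyset$ and put $n_v=|T\cap V_v|$.

We send mass down the tree, starting from $m_o=1$. If $m_v\ge n_v$, we stop and put $v$ in a set $A$. Otherwise $n_v>m_v\ge1$, so $n_v\ge2$, and each child $w\in T$ of $v$ receives
$$m_w=1+m_v\frac{n_w}{n_v-1}\le1+2n_w\le3n_w.$$
The process stops at the latest at the leaves of $T$. The set $A$ is an antichain, and $n_u\le m_u\le3n_u$ for $u\in A$.

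Each visited vertex injects one unit of mass, which ends at points of $A$ at or below that vertex. Hence
$$\sum_{u\in A}m_u=|T(A)|,\qquad \sum_{u\in B}m_u\le|T(B)|\quad\text{for }B\subset A.$$
Every vertex of $T$ lies in $T(A)$ or below a point of $A$, so $|T|\le4\sum_{u\in A}n_u$.

By assumption, there is a localization $g$ of $f$ on $A$ with $\|g_{V_u}\|^2=n_u$ for all $u\in A$. For a finite set $S$, let $B=A\cap T(S)$. Then
$$\|g_S\|^2\le\sum_{u\in B}n_u\le\sum_{u\in B}m_u\le|T(S)|.$$
Thus $\|g\|_{(\infty)}\le1$ and $\Omega_\infty(f,1)\ge\|g\|^2\ge|T|/4$. $\square$

*Proof of Proposition 4.2.* For $u\in V$ and $0\le i\le\infty$, define
$$E_u^i=\sup\big\{\|x_S\|^2-|T_u(S)|:\ S\subset V_u\text{ finite},\ \operatorname{ht}(S)\le i\big\}\in[0,\|x\|^2].$$
The hypothesis says that $E_o^k=0$. Joining sets taken below the two children of $w$ gives, for $\iota\in\{0,1\}$ and $i\ge\iota$,
$$\iota\,x_w^2+E_{w0}^{i-\iota}+E_{w1}^{i-\iota}\le E_w^i+1. \tag{8.1}$$

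*STEP 1: averaging over a level.* Let $w$ be uniform among the $2^d$ descendants of $u$ at distance $d\ge0$. We claim that, whatever $d$,
$$\mathbb E\,2^{E_w^i/2}\le4\cdot2^{E_u^i/2}. \tag{8.2}$$
Fix $t>0$. Let $B$ be the set of these descendants with $E_w^i>E_u^i+t$, and suppose that $N=|B|\ge1$. The number of strict ancestors of $B$ in $V_u$ is at most
$$\sum_{l=0}^{d-1}\min(2^l,N)\le N\big(2+\log_2(2^d/N)\big).$$
A union of sets of height at most $i$, taken in the disjoint subtrees $V_w$, $w\in B$, has height at most $i$. Therefore
$$E_u^i\ge N(E_u^i+t)-N\big(2+\log_2(2^d/N)\big).$$
Since $NE_u^i\ge E_u^i$, we get $N2^{-d}\le2^{2-t}$. The variable $X=2^{(E_w^i-E_u^i)/2}$ thus satisfies $\mathbb P(X>z)\le4/z^2$ for $z>1$. Hence $\mathbb EX\le2+\int_2^\infty4z^{-2}\,dz=4$, which is (8.2).

*STEP 2: induction on $|S|$.* Put $D=4\sqrt2$. Let $|p|=|u|$, let $\sigma$ be a uniform random isomorphism from $V_p$ onto $V_u$, and let $S\subset V_p$ be finite and nonempty with $\operatorname{ht}(S)\le i$. We claim that
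$$\mathbb E\,2^{\|x_{\sigma(S)}\|^2/2}\le D^{2|S|-1}\,2^{E_u^i/2}. \tag{8.3}$$
Let $q$ be the deepest vertex such that $S\subset V_q$. Put $\iota=\mathbf 1\{q\in S\}$, $S_0=S\cap V_{q0}$ and $S_1=S\cap V_{q1}$. Either $\iota=1$, or both $S_0$ and $S_1$ are nonempty. In both cases each $S_b$ has fewer points than $S$ and height at most $i-\iota$, and
$$\sum_{b:\,S_b\ne\emptyset}(2|S_b|-1)\le2|S|-2.$$

Condition on $w=\sigma(q)$ and on the matching of the children of $q$ with those of $w$. The restrictions of $\sigma$ to $V_{q0}$ and $V_{q1}$ are then independent uniform isomorphisms. Apply the induction hypothesis to the nonempty $S_b$; there are none when $|S|=1$. Using the nonnegativity of the $E$'s and (8.1), the conditional expectation is at most
$$D^{2|S|-2}\,2^{(\iota x_w^2+E_{w0}^{i-\iota}+E_{w1}^{i-\iota})/2}\le D^{2|S|-2}\sqrt2\;2^{E_w^i/2}.$$
The vertex $w$ is uniform on its level of $V_u$, so (8.2) yields (8.3).

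*STEP 3.* Taking $p=u=o$ and $i=k$ gives $\mathbb E\,2^{\|x_{\sigma(S)}\|^2/2}\le32^{|S|}$. Jensen's inequality for the power $2/(25\log2)<1$ then gives
$$\mathbb E\exp(\|x_{\sigma(S)}\|^2/25)\le e^{2|S|/5}\le(3/2)^{|S|}.\qquad\square$$

*Proof of Proposition 5.1.* We first show that
$$g\in\operatorname{Loc}(f),\quad |g_v|\le\lambda/2\ \text{ for all }|v|<j_\lambda\quad\Longrightarrow\quad\|g\|^2\le C_rR^2\lambda^{2-r}. \tag{8.4}$$
The trees $T^{2^i\lambda}(f)$, $i\ge0$, decrease and are eventually empty. If $v\in T^{2^i\lambda}(f)$, some $w\in V_v$ has $|w|<j_\lambda$ and $|f_w|>2^i\lambda/2$. If $g_v\neq0$, the localization applies the same factor at $v$ and at $w$. Hence $|g_v|\le2^{-i}|f_v|$.

Summing over the complement of $T^\lambda(f)$ and over the differences of successive trees,
$$\|g\|^2\le R^2\lambda^{2-r}+\sum_{i\ge0}4^{-i}R^2(2^{i+1}\lambda)^{2-r},$$
which proves (8.4).

Now localize $f$ on the leaves $u$ of $T^\lambda(f)$, with $t_u=\lambda/(2|f_u|)<1$. Then (8.4) applies, and each leaf contributes at least $\lambda^2/4$. So there are at most $4C_rR^2\lambda^{-r}$ leaves. Each has at most $j_\lambda$ ancestors, itself included, which gives the first bound.

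For the second, take $\lambda=2\epsilon\sqrt{j_\epsilon}\ge\epsilon$. If $\|g\|_{(*)}\le\epsilon$ and $|v|<j_\lambda\le j_\epsilon$, then $|g_v|\le\epsilon\sqrt{|v|+1}\le\lambda/2$. We conclude from (8.4) and $j_\epsilon\le CL$. $\square$

*Proof of Proposition 6.1.* The first inclusion follows from the definitions. For strictness, put $b=(2+r)/2\in(1,2)$, and let $n$ run through the sufficiently large powers of two. Put $\ell_n=\lfloor(2-r)n/13\rfloor$.

Choose $\lfloor2^{rn}\rfloor$ vertices at level $\lfloor bn\rfloor$, and a downward path of $\ell_n+1$ vertices from each. Give the last vertex of each path the coefficient $2^{-n}$, and the others the coefficient $2^{-n}/\sqrt{\ell_n}$. This block has energy at most $2\cdot2^{-(2-r)n}$ and occupies levels in $[n,2n)$, so different blocks are disjoint. Let $f$ be their sum.

The blocks with $2^{-n}>\lambda$ lie inside $T^\lambda(f)$, and the others have total energy at most $C\lambda^{2-r}$. Hence $f\in\mathcal M_\eta$. But for $\lambda=2^{-n}/\sqrt{\ell_n}$,
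$$\lambda^{r-2}\sum_vf_v^2\mathbf 1\{|f_v|\le\lambda\}\ge\tfrac12\,\ell_n^{1-r/2}\longrightarrow\infty,$$
so $f\notin W_r$.

Proposition 5.1 gives $\mathcal M_{\eta'}\subset\mathcal W_1$. Since each level is an antichain, every $f$ satisfies
$$\Omega_1(f,\epsilon)\le2^{J+1}\epsilon^2+\sum_{|v|\ge J}f_v^2\qquad(J\ge0).$$
Take $f_v=a_{|v|}$ with $a_j=(j+1)^s2^{-j(s+1/2)}$. The choice $2^J\asymp L(\epsilon\sqrt L)^{-r}$ shows that $f\in\mathcal W_1$. For large $j$ and $\lambda=2a_j$, level $j$ lies outside $T^\lambda(f)$. Its energy divided by $\lambda^{2-r}$ equals $2^{r-2}(j+1)^{sr}$, which is unbounded. So $f$ belongs to no $\mathcal M_{\eta'}$.

Finally, a set of height $k$ is a union of $k$ antichains. Thus $\|x\|_{(k)}\le\sqrt k\,\|x\|_{(1)}$, and $\Omega_k\le\Omega_1\le k\,\Omega_k$. $\square$

*Proof of Proposition 6.2.* Let $Q$ be a power of two with $2a^2e^{a^2}\le Q<4a^2e^{a^2}$. In particular $Q\ge e\ell/k$.

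Choose vectors $c_1,\dots,c_\ell\in\mathbb F_Q^{2k}$ one after another so that any $k$ of them are linearly independent. This is possible because the number of vectors forbidden at each step is at most
$$\sum_{i<k}\binom\ell iQ^{k-1}\le(e\ell/k)^kQ^{k-1}<Q^{2k}.$$
For $X$ uniform on $\mathbb F_Q^{2k}$, the symbols $\langle c_i,X\rangle$ are uniform and $k$-wise independent. They all vanish with probability at least $Q^{-2k}$.

Put $\varphi_a=\varphi(\cdot-a)$ and $h_0=\min(\varphi_a,Q\varphi)$. Some convex combination $h$ of $h_0$ and $Q\varphi$ is a probability density, and $h_0\le h\le Q\varphi$. Given $X$, draw the coordinates independently, with density $h$ where the symbol is zero and $(Q\varphi-h)/(Q-1)$ elsewhere. The resulting law $\mu_0$ has $k$-wise independent $\mathcal N(0,1)$ coordinates, and its density is at least $Q^{-2k}\prod_ih_0(z_i)$.

We have $0\le\log(\varphi_a/h_0)\le\varphi_a/(Q\varphi)$. Under $\varphi_a$, the last function has mean $e^{a^2}/Q\le k/(2\ell)$. By Markov's inequality, the set
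$$G=\Big\{z:\ \sum_{i=1}^\ell\log\frac{\varphi_a(z_i)}{h_0(z_i)}\le k\Big\}$$
satisfies $\gamma_a(G)\ge1/2$. On $G$ we have $\mu_0\ge(eQ^2)^{-k}\gamma_a$. Since $a\ge1$,
$$\log(eQ^2)\le1+\log16+2\log a^2+2a^2\le6a^2=6\ell/k.\qquad\square$$

### 8.2. Proof of Theorem 4.1

By scaling take $\epsilon=1$, and fix $\nu\in\mathcal G_k$. The loss is $\|f_{V\setminus\hat T}\|^2+\|Z_{\hat T}\|^2$.

There are at most $4^n$ subtrees with $n$ vertices rooted at a given $u$. Hence at most $8^n$ sets $S\subset V_u$ have $|T_u(S)|=n$. For such a set in $\mathcal S_k$, (2.1) gives
$$\mathbb P\big(\|Z_S\|>t\sqrt n\big)\le3^ne^{-t^2n/4}. \tag{8.5}$$
Thus $\mathbb P(\|Z\|_{(k)}>t)\le\sum_{n\ge1}(24e^{-t^2/4})^n$, and $\mathbb E\|Z\|_{(k)}^2\le C$. Also $\mathbb EZ_v^4\le C$ for all $v$.

*STEP 1: the discarded coefficients.* We claim that $\|y_{V\setminus\hat T}\|_{(k)}\le6$. Otherwise, choose an inclusion-minimal $S\in\mathcal S_k$, disjoint from $\hat T$, with $\|y_S\|^2>36|T(S)|$. If (3.1) failed at some $u\in T(S)$, the proper subset $S'=S\setminus V_u$ would satisfy
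$$\|y_{S'}\|^2>36\,|T(S)\setminus V_u|\ge36\,|T(S')|.$$
This contradicts minimality. So $S$ is significant and $S\subset\hat T$, which is also a contradiction.

It follows that $\|f_{V\setminus\hat T}\|_{(k)}\le X$, where $X=6+\|Z\|_{(k)}$. The set $V\setminus\hat T$ is the union of the subtrees $V_u$ over its minimal elements, so $f_{V\setminus\hat T}/X\in\operatorname{Loc}(f)$. Therefore
$$\mathbb E\|f_{V\setminus\hat T}\|^2\le\mathbb EX^2\cdot\Omega_k(f,1)\le C\,\Omega_k(f,1).$$

*STEP 2: the retained noise.* Let $T^\circ$ maximize $\|f_T\|^2-|T|$ over finite sets closed under taking ancestors, the empty set included. A maximizer exists because only sets with $|T|\le\|f\|^2$ matter.

Removing $T^\circ\cap V_u$ cannot increase the criterion, so Proposition 4.1 applies and $|T^\circ|\le4\,\Omega_k(f,1)$.

The complement of $T^\circ$ has $|T^\circ|+1$ minimal elements. Let $u$ be one of them. Adding a subtree at $u$ cannot increase the criterion, so $\|f_S\|^2\le|T_u(S)|$ for every finite $S\subset V_u$.

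Let $v\in\hat T\cap V_u$. Take a significant set whose tree contains $v$, and let $S$ be its trace on $V_u$. Then $S\in\mathcal S_k$ and $v\in T_u(S)$. By (3.1) at $u$,
$$\|Z_S\|\ge\|y_S\|-\|f_S\|>5\,|T_u(S)|^{1/2}.$$
Summing over the possible sets $S$, and using (8.5) with the Cauchy–Schwarz inequality,
$$\mathbb E\|Z_{\hat T\cap V_u}\|^2\le C\sum_{n\ge1}n\big(8\sqrt3\,e^{-25/8}\big)^n\le C,$$
since $8\sqrt3\,e^{-25/8}<1$. Hence $\mathbb E\|Z_{\hat T}\|^2\le C(|T^\circ|+1)\le C(\Omega_k(f,1)+1)$. All constants are absolute. $\square$

### 8.3. Proof of Theorem 4.2

Only the first inequality remains to be proved. Take $\epsilon=1$. Since $\mathcal F$ is local, $\Omega_k(\mathcal F,1)$ is the supremum of $\|x\|^2$ over the $x\in\mathcal F$ with $\|x\|_{(k)}\le1$. Fix such an $x$.

Put $\theta_v=\xi_vx_{\sigma(v)}/5$, where $\sigma$ is a uniform automorphism and the $\xi_v$ are fair signs, all independent. Then $\theta\in\mathcal F$ and $\|\theta\|^2=\|x\|^2/25$. By Proposition 4.2,
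$$\mathbb E\exp(\|\theta_S\|^2)\le(3/2)^{|S|},\qquad S\in\mathcal S_k. \tag{8.6}$$

*STEP 1: the noise law.* Let $W$ have i.i.d. $\mathcal N(0,1/2)$ coordinates, independent of $\theta$. The density of $\mathcal N(a,1/2)$ is at most $\sqrt2e^{a^2}\varphi$. Let $p_v$ be one quarter of the sum of the densities of $W_v$ and $\theta_v+W_v$. It has integral $1/2$, and by (8.6)
$$p_v\le\frac{\sqrt2}4\Big(1+\frac32\Big)\varphi\le\varphi.$$
Let $U$ have independent coordinates with densities $2(\varphi-p_v)\le2\varphi$, and set
$$\nu=\tfrac14\operatorname{Law}(W)+\tfrac14\operatorname{Law}(\theta+W)+\tfrac12\operatorname{Law}(U).$$
The marginals of $\nu$ are $\mathcal N(0,1)$. The law is invariant under sign changes of coordinates, so the coordinates are uncorrelated.

For $S\in\mathcal S_k$,
$$\mathbb Ee^{\|W_S\|^2/4}\le\mathbb Ee^{\|\theta_S+W_S\|^2/4}=(4/3)^{|S|/2}\,\mathbb Ee^{\|\theta_S\|^2/3}\le3^{|S|},$$
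and $\mathbb Ee^{\|U_S\|^2/4}\le(2\sqrt2)^{|S|}\le3^{|S|}$. Hence $\nu\in\mathcal G_k$.

*STEP 2: the risk.* The data $\theta+W$ arise from the signal $\theta$ through the first component of $\nu$, and from the signal $0\in\mathcal F$ through the second. For every estimator,
$$\mathbb E\,\mathcal R_\nu(\hat f,\theta)+\mathcal R_\nu(\hat f,0)\ge\tfrac14\,\mathbb E\Big[\|\hat f(\theta+W)-\theta\|^2+\|\hat f(\theta+W)\|^2\Big]\ge\frac{\|x\|^2}{200}.$$
So $\sup_{f\in\mathcal F}\mathcal R_\nu(\hat f,f)\ge\|x\|^2/400$. Taking the supremum over $x$ ends the proof. $\square$

### 8.4. Proof of Theorem 5.1

*STEP 1.* Put $t=\sqrt{2\delta L}$, and let $g\in\mathcal F$ satisfy $\sup_v|g_v|\le\epsilon t$. With $a_v=g_v/(\epsilon t)$, let $\nu$ be the law of
$$Z_v=a_v\xi+\sqrt{1-a_v^2}\,W_v,$$
where $\xi$ and the $W_v$ are i.i.d. $\mathcal N(0,1)$.

Changing the signal from $0$ to $g$ has the same effect on the data as replacing $\xi$ by $\xi+t$. For $z\le t$ we have $\varphi(z)\ge e^{-t^2/2}\varphi(z-t)$, and this half-line has mass $1/2$ under $\varphi(\cdot-t)$. Hence
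$$\tfrac14\|g\|^2\le\mathcal R_\nu(\hat f,g)+e^{t^2/2}\mathcal R_\nu(\hat f,0)\le C\rho_\epsilon\le C(\epsilon t)^{2-r}.$$
The quantity $\epsilon t$ takes all small positive values, and $\mathcal F$ is bounded. So for every $\lambda>0$,
$$g\in\mathcal F,\quad\sup_v|g_v|\le\lambda\quad\Longrightarrow\quad\|g\|^2\le C\lambda^{2-r}. \tag{8.7}$$

*STEP 2.* Let $f\in\mathcal F$ and $0<\lambda<1$. Put $T'=T(\{v:|f_v|>\lambda/2\})$ and $\Delta=\sum_{|v|\ge j_\lambda}f_v^2\le C\lambda^{4\alpha\eta}$. Since $\mathcal F$ is local, (8.7) applies to $f_{V\setminus T'}$.

A vertex of $T'\setminus T^\lambda(f)$ of level less than $j_\lambda$ has $|f_v|\le\lambda/2$. It is an ancestor of a vertex $w$ with $|w|\ge j_\lambda$ and $|f_w|>\lambda/2$, and there are at most $4\Delta/\lambda^2$ such $w$. These ancestors therefore carry energy at most $j_\lambda\Delta$. Altogether,
$$\sum_{v\notin T^\lambda(f)}f_v^2\le C\lambda^{2-r}+(j_\lambda+1)\Delta\le C\lambda^{2-r},$$
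because $4\alpha\eta>2-r$. The case $\lambda\ge1$ follows from the boundedness of $\mathcal F$. $\square$

### 8.5. Proof of Theorem 6.1

*STEP 1: the upper bound.* The class $\mathcal H_\eta(R)$ is local. Let $g$ satisfy $\|g\|_{(k)}\le\epsilon$ and $|g_v|\le|f_v|$ for all $v$, where $f\in\mathcal M_\eta(R)$. Cut $T^\lambda(f)$ into at most $1+j_\lambda/k$ bands of at most $k$ consecutive levels. Each band belongs to $\mathcal S_k$, so
$$\|g\|^2\le R^2\lambda^{2-r}+(1+j_\lambda/k)\,\epsilon^2\,|T^\lambda(f)|.$$
Take $\lambda^2=\epsilon^2L(1+L/k)$, for which $j_\lambda\le CL$. By Proposition 5.1, the right side is at most $C\lambda^{2-r}$. Theorem 4.1 gives the last inequality of the statement. The middle one follows from $\mathcal I_k\subset\mathcal G_k$.

*STEP 2: the signals.* Put $b=(2+r)/2$ and
$$j_0=\lfloor b\log_2(1/\epsilon)\rfloor,\qquad \ell=\lfloor(2-r)L/13\rfloor,\qquad k'=\min(k,\ell),$$
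$$a=\sqrt{\ell/k'},\qquad \tau=\epsilon a\sqrt\ell,\qquad K=\lfloor R^2\tau^{-r}/2\rfloor,\qquad \pi=K2^{-j_0-1}.$$
For small $\epsilon$, uniformly in $k$, we have $\epsilon\le\tau\le\epsilon L<1$ and $\tau^2\asymp\epsilon^2L(1+L/k)$. Moreover $K\to\infty$ and
$$2^{j_0+\ell}<\tau^{-2},\qquad 2\pi\le R^2\epsilon^{(2-r)/2}\le e^{-6\ell}. \tag{8.8}$$

From each vertex $p$ of level $j_0$, draw the leftmost downward path $P_p$ with $\ell$ vertices. For a set $B$ of such vertices, let $f^B$ equal $a\epsilon$ on the paths $P_p$, $p\in B$, and zero elsewhere. Then $\|f^B\|^2=|B|\tau^2$.

We check that $f^B\in\mathcal H_\eta(R)$ when $|B|\le K$. Add a coefficient $\tau$ just below the end of each selected path, and call the result $\tilde f$. For $\lambda\ge\tau$, we have $\|\tilde f\|^2\le2K\tau^2\le R^2\lambda^{2-r}$. For $\lambda<\tau$, (8.8) gives $j_0+\ell<j_\lambda$, so the support of $\tilde f$ lies in $T^\lambda(\tilde f)$. Thus $\tilde f\in\mathcal M_\eta(R)$, and it dominates $f^B$.

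*STEP 3: the noise.* Take $\mu_0$ and $G$ from Proposition 6.2, with $k'$ in place of $k$. Give the noise on each path the law $\mu=(\gamma_0+\mu_0)/2$, independently for different paths. Put independent standard Gaussian noise on all other vertices. A set of height at most $k$ meets each path in at most $k'$ points, so the resulting law $\nu$ belongs to $\mathcal I_k$.

*STEP 4: the Bayes risk.* Put each $p$ in $B$ independently with probability $\pi$. For a given path, the data elsewhere are independent of its state and of its own data.

Consider the law of $y/\epsilon$ on that path. Its part on the event $\{p\in B\}$ is at least $\frac\pi2\gamma_a$. Its part on $\{p\notin B\}$ is
$$(1-\pi)\mu\ge\tfrac14e^{-6\ell}\gamma_a(\cdot\cap G)\ge\tfrac\pi2\gamma_a(\cdot\cap G),$$
by (8.8). For any value of the estimator, the two possible losses on the path add up to at least $\tau^2/2$. So each path contributes at least $\pi\tau^2/8$, and the Bayes risk of every estimator is at least $K\tau^2/16$.

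It remains to remove the event that $N=|B|$ exceeds $K$. We may project $\hat f$ on the ball of radius $\tau\sqrt K$, since this does not increase the loss when $N\le K$. For $N>K$ the loss is then at most
$$4N\tau^2\le16\tau^2(N-K/2)^2/K.$$
Since $\mathbb EN=K/2$ and $\operatorname{Var}N\le K/2$, this event contributes at most $8\tau^2$. Hence, for small $\epsilon$,
$$\sup_{f\in\mathcal H_\eta(R)}\mathcal R_\nu(\hat f,f)\ge\Big(\frac K{16}-8\Big)\tau^2\ge c\,\tau^{2-r},$$
which is the stated lower bound. $\square$

## References

[1] Autin, F. (2008). On the performances of a new thresholding procedure using tree structure. *Electron. J. Stat.* **2**. arXiv:0803.1753.

[2] Autin, F., Freyermuth, J.-M. and von Sachs, R. (2011). Ideal denoising within a family of tree-structured wavelet estimators. *Electron. J. Stat.* **5**, 829–855.

[3] Autin, F., Freyermuth, J.-M. and von Sachs, R. (2012). Combining thresholding rules: a new way to improve the performance of wavelet estimators. *J. Nonparametr. Stat.* **24**.

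[4] Autin, F., Le Pennec, E., Loubes, J.-M. and Rivoirard, V. (2010). Maxisets for model selection. *Constr. Approx.* **31**. arXiv:0802.4192.

[5] Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On K-wise independent distributions and Boolean functions. arXiv:1201.3261.

[6] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**.

[7] Cai, T. T. (2008). On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multivariate Anal.* **99**.

[8] Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2001). Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.* **11**.

[9] Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* **49**.

[10] Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**.

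[11] Donoho, D. L. (1995). De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41**.

[12] Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* **25**, 1870–1911.

[13] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B* **57**.

[14] Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. B* **59**.

[15] Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test* **9**.

[16] Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

[17] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**.
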